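\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\def\ab{\bm{a}}\def\cb{\bm{c}}\def\db{\bm{d}}\def\eb{\bm{e}}
\def\gb{\bm{g}}\def\hb{\bm{h}}\def\tb{\bm{t}}\def\ub{\bm{u}}
\def\vb{\bm{v}}\def\xb{\bm{x}}\def\yb{\bm{y}}\def\zb{\bm{z}}
\def\thetab{\bm{\theta}}\def\etab{\bm{\eta}}\def\mub{\bm{\mu}}
\def\omegab{\bm{\omega}}\def\xib{\bm{\xi}}\def\phib{\bm{\phi}}
\def\Rbb{\mathbb{R}}\def\Cbb{\mathbb{C}}\def\D{\mathcal{D}}
\def\E{\mathrm{E}}\def\T{^{\mathrm{T}}}\def\one{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tighter Bayesian Lower Bounds with Test Points Attain the Minimum Mean-Square Error}
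\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every Bayesian lower bound of the Weiss-Weinstein family has a tighter form, in which the covariance inequality is applied under the posterior distribution. This form is known to reach the minimum mean-square error (MMSE) for Gaussian posteriors, and asymptotically in some examples. In this paper, we show that with test points it reaches the MMSE at finite sample size and signal-to-noise ratio (SNR), in any dimension, for multimodal posteriors and for every square-integrable function of the parameter. The test points are fixed in advance, and the limit is taken in their number. On bounded parameter sets, the tighter Bobrovsky-Zakai bound converges to the MMSE for identifiable exponential family models, including any bounded injective signal in Gaussian noise. For general rapidly decaying posteriors, the tighter Weiss-Weinstein bound converges to the MMSE for almost every exponential tilt of the prior. The classical bounds have no such property. Optimized over all test points and exponents, they miss the MMSE at every SNR in frequency estimation, and miss it by an unbounded factor with orthogonal signals. Finally, in a benchmark variance estimation problem, the tighter bound is shown to be exact for every sample size.
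\end{abstract}

\section{Introduction}

\subsection{Background on the tightness of Bayesian lower bounds}

In nonlinear estimation problems, the minimum mean-square error (MMSE) seldom has a closed form, and one usually works with a Bayesian lower bound (BLB) instead \cite{VTB07}. The Bayesian Cram\'er-Rao bound (BCRB) is the simplest, but it ignores the threshold effect. The Bobrovsky-Zakai (BZ) bound \cite{BZ76,RM97} and the Weiss-Weinstein (WW) bound \cite{WW85,WW88} were designed to capture this effect. They compare the joint density with its translates by vectors called test points, and they can only increase when test points are added. They are projections in a Hilbert space \cite{TT10}, and versions adapted to constrained supports are given in \cite{CRE17}. These bounds can still be loose. For instance, Merhav \cite{Mer11} found that the WW bound and the maximum likelihood estimator have different phase transitions in delay estimation.

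Applying the covariance inequality conditionally on the observation, and averaging afterwards, gives a tighter bound. This inequality appears in \cite{WW14}, and it was shown in \cite{CF18} to improve every member of the WW family. Bacharach, Fritsche, Orguner and Chaumette \cite{BFOC19} extended it to vector parameters and asked when it is attained. For a scalar parameter, they showed that the tighter BCRB equals the MMSE only if the posterior is Gaussian, and they established its asymptotic tightness in one example. They also wrote down the tighter BZ bound, but did not study its tightness.

The other tightness results we know of are asymptotic or concern special posteriors. The weighted BCRB of \cite{AT24} is attained asymptotically. The bound of \cite{RT12} is exact for symmetric unimodal posteriors, and the same condition characterizes the exactness of the basic scalar Ziv-Zakai bound \cite{BSEV97,JDC24}. Other recent work enlarges the set of generating functions \cite{AT23,You26,SS26}. If the generating function is unrestricted, the error of the MMSE estimator itself gives equality \cite{WW14,BFOC19}, but this choice presupposes the answer. The question addressed here is whether the \emph{standard} generating functions, which involve neither that estimator nor the quantity to be estimated, already determine the MMSE. In non-Bayesian estimation, the corresponding question was answered by Barankin's theorem \cite{Bar49}.

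We show that the answer is yes for the tighter bounds and no for the classical ones. Our contributions are threefold. First, on a bounded parameter set, the tighter BZ bound converges to the MMSE as test points are added (Theorem~\ref{thm:bounded}). This needs no smoothness and no condition on the shape of the posterior. Second, for possibly unbounded supports and densities that may vanish, the tighter WW bound converges to the MMSE for almost every exponential tilt of the prior (Theorem~\ref{thm:general}). For harmonic signals, this covers every Gaussian prior. Third, the classical bounds, fully optimized, can be smaller than the tighter ones by an arbitrarily large factor (Theorem~\ref{thm:classical}).

The convergence proofs turn orthogonality to all generating functions into an identity between Laplace transforms, and then compare zero sets. This follows the tradition of Wiener's Tauberian theorem and of the division arguments of Malgrange and Ehrenpreis for convolution equations \cite{Hor83}. In Theorem~\ref{thm:general}, the exponent of the WW bound is used as an additional complex variable.

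Section~\ref{sec:bounds} defines the bounds. Sections~\ref{sec:bounded} and~\ref{sec:general} prove the two convergence theorems, and Section~\ref{sec:classical} treats the classical bounds. Section~\ref{sec:example} returns to the example of \cite{BFOC19}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations, definitions and standard facts}

The observation $\xb$ and the parameter $\thetab\in\Rbb^K$ have a joint density $p(\xb,\thetab)$ with respect to the product of a $\sigma$-finite measure and Lebesgue measure. We estimate a vector $\gb(\thetab)$ with finite second moments, and $\mathbf{MMSE}$ denotes the expected posterior covariance matrix of $\gb(\thetab)$. ``For a.e.\ $\xb$'' refers to the marginal law of $\xb$.

When $\xb$ is fixed, we write $p$ for the posterior density $p(\cdot|\xb)$ and set $\mathcal{S}=\{p>0\}$. The real Hilbert space $\mathcal{L}_2(p)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, while $\|\cdot\|_2$ is the unweighted $L^2$ norm. For every complex $s$, the power $p^s$ is set to zero outside $\mathcal{S}$; in particular $p^0=\one_{\mathcal{S}}$. The product $\zb\cdot\thetab=\sum_kz_k\theta_k$ involves no conjugation. The letter $C$ denotes constants that may change from line to line.

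An open set $\D\subseteq\Rbb^K$ is called \emph{thick} if, for each $\thetab\in\overline{\D}$, there is $\kappa$ such that the part of $\D$ within distance $r$ of $\thetab$ has volume at least $r^\kappa$ for all small $r$. Convex open sets and Lipschitz domains are thick.

We use the following facts on several complex variables \cite{GR65,Hor90}. ``Hypersurface'' means a closed complex analytic set of pure codimension one, and ``component'' means irreducible component.
\begin{itemize}
\item[F1)] The polar set of a meromorphic function, i.e., the set where it is not holomorphic, is empty or a hypersurface. A hypersurface contained in another is a union of components of the latter. Each component of a hypersurface contains a nonempty relatively open subset of that hypersurface.
\item[F2)] A holomorphic function on an irreducible hypersurface is either constant or an open map. In particular, if it vanishes on a nonempty open subset, it vanishes identically.
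\item[F3)] Every hypersurface of $\Cbb^n$ is the zero set of an entire function.
\item[F4)] (Hartogs) Let $H$ be entire on $\Cbb^2$ with $H(0,\cdot)\not\equiv0$, and let $\varrho(s)=\inf\{|\lambda|:H(\lambda,s)=0\}$. On the connected set $\{s:H(0,s)\neq0\}$, the function $-\ln\varrho$ is subharmonic or identically $-\infty$.
\end{itemize}

\section{Classical and tighter bounds with test points}\label{sec:bounds}

\subsection{Generating functions and bounds}

For a test point $\hb\in\Rbb^K$ and an exponent $s\in[0,1]$, define on $\mathcal{S}$
\begin{equation}\label{eq:phi}
\phi_{\hb,s}(\xb,\thetab)=\frac{p^s(\thetab+\hb)}{p^s(\thetab)}-\frac{p^{1-s}(\thetab-\hb)}{p^{1-s}(\thetab)}.
\end{equation}
For $0<s<1$, these functions generate the WW bound \cite{WW88}. For $s=1$, they generate the BZ bound in the form used in \cite{CRE17,BFOC19}. They have zero posterior mean and satisfy $\phi_{-\hb,1-s}=-\phi_{\hb,s}$.

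By H\"older's inequality, a ratio in \eqref{eq:phi} whose exponent lies in $[0,1/2]$ has norm at most one. Hence $\phi_{\hb,s}\in\mathcal{L}_2(p)$ if and only if both ratios belong to $\mathcal{L}_2(p)$. In that case, for $f\in\mathcal{L}_2(p)$,
\begin{align}
\langle f,\phi_{\hb,s}\rangle&=w(-\hb,1-s)-w(\hb,s)\label{eq:ip1}\\
&=\int\bigl[f(\thetab)-f(\thetab+\hb)\bigr]p^s(\thetab+\hb)\,p^{1-s}(\thetab)\dd\thetab,\label{eq:ip2}
\end{align}
where
\begin{equation}\label{eq:w}
w(\hb,s)=\int f(\thetab)\,p^s(\thetab)\,p^{1-s}(\thetab-\hb)\dd\thetab .
\end{equation}

A \emph{design} is a deterministic sequence $(\hb_m,s_m)_{m\geq1}$. Let $\phib$ be the vector of its first $M$ generating functions. The classical and the tighter bounds are
\begin{align}
\mathbf{BLB}_M&=\bm{R}\,\bm{Q}^{\dagger}\bm{R}\T,\\
\mathbf{TBLB}_M&=\E_{\xb}\bigl[\bm{R}_{\xb}\,\bm{Q}_{\xb}^{\dagger}\bm{R}_{\xb}\T\bigr],
\end{align}
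where $\bm{R}=\E_{\xb,\thetab}[\gb\phib\T]$ and $\bm{Q}=\E_{\xb,\thetab}[\phib\phib\T]$, the matrices $\bm{R}_{\xb}$ and $\bm{Q}_{\xb}$ are the same moments under the posterior, and $\dagger$ denotes the pseudo-inverse. Entries of $\phib$ that are not square-integrable under the relevant law are omitted. One has \cite{BFOC19}
\begin{equation}
\mathbf{BLB}_M\preceq\mathbf{TBLB}_M\preceq\mathbf{MMSE}.
\end{equation}

\subsection{Completeness and exactness}

\begin{definition}
A \emph{BZ design} has $s_m=1$ and test points that are dense in $\Rbb^K$. A \emph{WW design} enumerates $\mathcal{H}\times(\mathbb{Q}\cap\,]0,1[)$, where $\mathcal{H}$ is a countable dense subset of $\Rbb^K$.

A design is \emph{complete} for $p$ if the constants are the only elements of $\mathcal{L}_2(p)$ orthogonal to all its square-integrable generating functions. It is \emph{exact} for a model if $\mathbf{TBLB}_M$ increases to $\mathbf{MMSE}$ as $M\to\infty$, for every $\gb$ with finite second moments.
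\end{definition}

\begin{lemma}\label{lem:complete}
A design that is complete for $p(\cdot|\xb)$ for a.e.\ $\xb$ is exact.
\end{lemma}

\begin{IEEEproof}
Let $\varPi_M$ be the orthogonal projector of $\mathcal{L}_2(p)$ onto the span of $\phib$. For a real vector $\ab$, put $\epsilon=\ab\T(\gb-\E_{\thetab|\xb}[\gb])$. Then
\begin{equation*}
\ab\T(\mathbf{MMSE}-\mathbf{TBLB}_M)\ab=\E_{\xb}\bigl[\|\epsilon-\varPi_M\epsilon\|^2\bigr].
\end{equation*}
By completeness, the integrand decreases to zero for a.e.\ $\xb$. It is dominated by $\|\epsilon\|^2$, which is integrable.
\end{IEEEproof}

\section{Exactness of the tighter Bobrovsky-Zakai bound on bounded parameter sets}\label{sec:bounded}

\subsection{A division lemma}

Both convergence theorems rely on the following criterion for a quotient of Laplace transforms to be a polynomial.

\begin{lemma}\label{lem:division}
Let $G$ be entire on $\Cbb^n$, and let $\mathcal{A}\subseteq\Rbb^n$ be open and nonempty. Suppose that, for each $\ab\in\mathcal{A}\cup(-\mathcal{A})$, there are constants $C,d>0$ and a function $B$, holomorphic on $\re\zeta>0$, such that $|B|\leq1$, $|B(\rho)|\geq\rho^{-d}$ for all large real $\rho$, and
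\begin{equation}\label{eq:division}
|G(\zeta\ab)B(\zeta)|\leq C\bigl(1+(\re\zeta)^{-d}\bigr),\qquad\re\zeta>0.
\end{equation}
Then $G$ is a polynomial.
\end{lemma}

\begin{IEEEproof}
Fix $\ab\in\mathcal{A}$ and put $r(\zeta)=G(\zeta\ab)$. The function $v=-\ln|B|$ is nonnegative and superharmonic. The map $\zeta\mapsto(\zeta-\rho)/(\zeta+\rho)$ sends the half-plane onto the unit disc and $\rho$ to its center. On the half-disc $\Delta=\{|\zeta|<2\rho,\ \re\zeta>0\}$, its derivative has modulus at least $2/(9\rho)$. The mean value inequality on the unit disc therefore gives the area estimate
\begin{equation*}
\int_\Delta v\leq\tfrac{81}{4}\pi\rho^2\,v(\rho)=O(\rho^2\ln\rho).
\end{equation*}
The logarithm of the right side of \eqref{eq:division} has an integral $O(\rho^2)$ over $\Delta$. Hence $\int_\Delta\ln^+|r|=O(\rho^2\ln\rho)$. The hypothesis at $-\ab$ gives the same estimate on $-\Delta$. Since $\ln^+|r|$ is subharmonic, it is $O(\ln\rho)$ on the circle $|\zeta|=\rho$. Thus $r$ is a polynomial.

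Now expand $G=\sum_kG_k$ in homogeneous polynomials. We have shown that, for each $\ab\in\mathcal{A}$, only finitely many $G_k(\ab)$ are nonzero. The real zero sets of the nonzero $G_k$ are Lebesgue-null, so some $\ab\in\mathcal{A}$ avoids them all. Hence only finitely many $G_k$ are nonzero.
\end{IEEEproof}

\subsection{Convergence to the MMSE}

\begin{theorem}\label{thm:bounded}
Let $\D\subset\Rbb^K$ be bounded and thick. Assume that:
\begin{itemize}
\item[i)] for a.e.\ $\xb$, the posterior $p$ is bounded, $\mathcal{S}=\D$, and $1/p$ is integrable on $\D$;
\item[ii)] for each $\zb\in\Cbb^K$, $\E_{\thetab|\xb}[e^{\zb\cdot\thetab}]\neq0$ for a.e.\ $\xb$.
\end{itemize}
Then every BZ design and every WW design is exact.
\end{theorem}

\begin{IEEEproof}
Define the entire functions
\begin{equation*}
U(\zb)=\int_\D e^{\zb\cdot\thetab}\dd\thetab,\qquad P(\zb)=\int_\D p(\thetab)e^{\zb\cdot\thetab}\dd\thetab .
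\end{equation*}
Choose a countable dense subset $\mathcal{N}$ of $\{U=0\}$. It does not depend on $\xb$, so for a.e.\ $\xb$ assumption i) holds and $P(-\zb)\neq0$ for all $\zb\in\mathcal{N}$. Fix such an $\xb$. By i), all generating functions belong to $\mathcal{L}_2(p)$.

Let $f\in\mathcal{L}_2(p)$ be orthogonal to a BZ design. By i) and the Cauchy-Schwarz inequality, $f$ is integrable on $\D$. By \eqref{eq:ip1},
\begin{equation}\label{eq:bzorth}
\int_\D f(\thetab)\,p(\thetab+\hb)\dd\thetab=\int_\D f(\thetab)\,p(\thetab)\one_\D(\thetab-\hb)\dd\thetab
\end{equation}
for a dense set of $\hb$. Each side is the correlation of an integrable function with a bounded one, so it is continuous in $\hb$, and \eqref{eq:bzorth} holds for all $\hb$. Let $F_j(\zb)=\int_\D fp^je^{\zb\cdot\thetab}\dd\thetab$ for $j=0,1$. Multiplying \eqref{eq:bzorth} by $e^{-\zb\cdot\hb}$ and integrating over $\hb$ gives
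\begin{equation}
F_0(\zb)\,P(-\zb)=F_1(-\zb)\,U(\zb).
\end{equation}
The polar set of $G=F_0/U$ therefore lies both in $\{U=0\}$ and in $\{\zb:P(-\zb)=0\}$. If it were nonempty, F1 shows that it would contain a point of $\mathcal{N}$, which is impossible. Hence $G$ is entire.

For $\ab\in\Rbb^K$, let $Y^\star=\sup_\D\ab\cdot\thetab$ and
\begin{equation*}
B(\zeta)=\frac{1}{\mathrm{vol}(\D)}\int_\D e^{\zeta(\ab\cdot\thetab-Y^\star)}\dd\thetab .
\end{equation*}
On $\re\zeta>0$, we have $|B|\leq1$ and $|G(\zeta\ab)B(\zeta)|\leq\int_\D|f|/\mathrm{vol}(\D)$. Restricting the integral to a ball of radius $1/\rho$ around a maximizer, thickness gives $B(\rho)\geq\rho^{-d}$ for some $d$ and all large $\rho$. By Lemma~\ref{lem:division}, $G$ is a polynomial.

The identity $F_0=GU$ now reads $f\one_\D=G(-\nabla)\one_\D$ in the sense of distributions. All derivatives of $\one_\D$ vanish in the open set $\D$, so $f=G(\bm{0})$ a.e.\ in $\D$. The BZ design is thus complete.

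Finally, $\phi_{\hb,s}\to\phi_{\hb,1}$ in $\mathcal{L}_2(p)$ as $s\uparrow1$, by dominated convergence. A function orthogonal to a WW design is therefore orthogonal to a BZ design. Lemma~\ref{lem:complete} concludes.
\end{IEEEproof}

\subsection{Exponential family models}

For exponential families, assumption ii) follows from identifiability.

\begin{corollary}\label{cor:expfam}
Let the prior density be bounded and supported by a bounded thick set $\D$, on which its reciprocal is integrable. Let
\begin{equation*}
p(\xb|\thetab)=b(\xb)\exp\bigl[\etab(\thetab)\cdot\tb(\xb)-\varPsi(\thetab)\bigr],
\end{equation*}
where $\etab$ and $\varPsi$ are bounded Borel functions on $\D$, $\etab$ is injective, and $\tb(\xb)$ has a Lebesgue density. Then every BZ design and every WW design is exact.
\end{corollary}

\begin{IEEEproof}
Assumption i) is immediate. Let $\pi$ be the prior density. Up to a positive factor, $\E_{\thetab|\xb}[e^{\zb\cdot\thetab}]$ is the value at $\tb(\xb)$ of
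\begin{equation*}
\tb\mapsto\int_\D e^{\etab(\thetab)\cdot\tb}\,e^{\zb\cdot\thetab-\varPsi(\thetab)}\pi(\thetab)\dd\thetab .
\end{equation*}
This is the Laplace transform of the image under $\etab$ of a nonzero complex measure. The image has compact support, and it is nonzero because injective Borel maps send Borel sets to Borel sets. The transform is thus a nonzero entire function. Its real zeros form a null set, which gives ii).
\end{IEEEproof}

In particular, the corollary covers $\xb=A\,\etab(\thetab)+\bm{\varepsilon}$ with Gaussian noise $\bm{\varepsilon}$, for every amplitude $A>0$ and every bounded injective signal $\etab$, continuous or not. The tighter BZ bound is therefore exact in the threshold region as well as on either side of it.

\subsection{Rate of convergence in the scalar case}

For smooth scalar problems, a uniform grid gives an explicit rate at each observation. We write $H^1$ for the space of functions with a square-integrable derivative.

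\begin{proposition}\label{prp:rate}
Let $\D=\,]0,1[$ and $g,p\in H^1(\D)$. Assume that $p>0$ on $[0,1]$, that $p(0)\neq p(1)$, and that no Fourier coefficient of $p$ vanishes. With $s=1$ and the test points $\pm j/n$, $1\leq j<n$, the posterior variance of $g$ exceeds $\bm{R}_{\xb}\bm{Q}_{\xb}^\dagger\bm{R}_{\xb}\T$ by $O(n^{-2})$.
\end{proposition}

\begin{IEEEproof}
For $0<h<1$ and a.e.\ $\theta$,
\begin{equation*}
\phi_{h,1}+\phi_{h-1,1}=p\bigl((\theta+h)\bmod1\bigr)/p(\theta)-1 .
\end{equation*}
The span of the generating functions thus contains $(\nu*p)/p$ for every signed measure $\nu$ of total mass zero on the grid, where $*$ is convolution on the circle. Since $1/p$ is bounded, it suffices to approximate $q=(g-\E_{\theta|\xb}[g])p$ by such a $\nu*p$ with an $L^2$ error $O(1/n)$.

Write $q=\beta p+q_1$, with $\beta$ chosen so that $q_1(0)=q_1(1)$. Then $q_1$ is in $H^1$ of the circle. Integration by parts gives $\hat p(k)=(p(0)-p(1))/(2\pi ik)+o(1/k)$, so $1/|\hat p(k)|\leq C(1+|k|)$ for all $k$. Hence $q_1=u*p$ for some $u\in L^2$.

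Let $u_n$ be the measure obtained by moving the mass of $u$ in each grid cell to the right endpoint of that cell. Then $u-u_n=V'$ with $\|V\|_2\leq\|u\|_2/n$. The measure $\nu=\beta\delta_0+u_n$ has total mass $\int q=0$, and $q-\nu*p=V*p'$. The derivative $p'$ on the circle is a finite measure, so $\|V*p'\|_2=O(1/n)$.
\end{IEEEproof}

The assumptions on $p$ hold for a.e.\ $\xb$ in Gaussian noise if, on $[0,1]$, the signal is $C^1$ and injective and the prior is $C^1$ and positive.

\section{Exactness of the tighter Weiss-Weinstein bound for general priors}\label{sec:general}

\subsection{Two obstructions}

Theorem~\ref{thm:bounded} does not extend to the BZ bound on unbounded supports. Let $K=1$, and let $p$ be a Gaussian density multiplied by a function bounded away from zero and infinity. Its Laplace transform $P$ is entire of order at most two. Unless $p$ is Gaussian, Hadamard's factorization theorem shows that $P$ has a zero $z_0$, of multiplicity $k$ say. Then $f(\theta)=\theta^{k-1}e^{z_0\theta}$ satisfies $\int f(\theta)p(\theta+h)\dd\theta=0$ for all $h$. Its real and imaginary parts are thus orthogonal to every $\phi_{h,1}$, although its covariance with $\theta$ is $P^{(k)}(z_0)\neq0$. Exponents other than $s=1$ are therefore needed.

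Even with all exponents, some posteriors must be excluded. If $p$ is uniform on $]0,1[$, then \eqref{eq:ip2} shows that $\cos2\pi\theta$ is orthogonal to every $\phi_{h,s}$. We prove that such cases are exceptional.

\subsection{Convergence to the MMSE}

We call a density $p$ \emph{admissible} if:
\begin{itemize}
\item[A1)] it vanishes outside a thick set $\D$, possibly $\Rbb^K$, and is H\"older continuous on bounded subsets of $\D$;
\item[A2)] $p(\thetab)e^{\lambda|\thetab|}$ is bounded for every $\lambda>0$;
\item[A3)] for every $\hb$, there is $\delta>0$ such that $\int_{\mathcal{S}}p^{1+\delta}(\thetab\pm\hb)\,p^{-\delta}(\thetab)\dd\thetab<\infty$ for at least one of the two signs.
\end{itemize}
Condition A3 only says that each test point can be used with some exponent other than $1/2$.

\begin{theorem}\label{thm:general}
Assume that the posterior associated with a prior $\pi$ is admissible for a.e.\ $\xb$, and fix a WW design. For Lebesgue-almost every $\cb\in\Rbb^K$ such that $\pi(\thetab)e^{\cb\cdot\thetab}$ is integrable, the design is exact for the model with the same likelihood and the prior proportional to $\pi(\thetab)e^{\cb\cdot\thetab}$.
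\end{theorem}

The theorem requires no identifiability, and the observations may be discrete. It follows from a completeness criterion for a single density. For admissible $p$, the function
\begin{equation}
Z(\zb,s)=\int p^s(\thetab)\,e^{\zb\cdot\thetab}\dd\thetab
\end{equation}
is holomorphic for $\zb\in\Cbb^K$ and $\re s>0$, and $Z(\cdot,s)\not\equiv0$ for each such $s$. For any function $H$ of $(\zb,s)$, put $H^*(\zb,s)=H(-\zb,1-s)$. Let $\mathcal{B}=\Cbb^K\times\{1/4<\re s<3/4\}$.

\begin{proposition}\label{prp:criterion}
Let $p$ be admissible. If the zero sets of $Z$ and $Z^*$ in $\mathcal{B}$ have no common component, then every WW design is complete for $p$.
\end{proposition}

\begin{IEEEproof}
Let $f\in\mathcal{L}_2(p)$ be orthogonal to the design. By the Cauchy-Schwarz inequality and A2,
\begin{equation}
F(\zb,s)=\int f(\thetab)\,p^s(\thetab)\,e^{\zb\cdot\thetab}\dd\thetab
\end{equation}
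is holomorphic for $\re s>1/2$. We show that $F/Z$ is constant. Taking $s=1$ then shows that $f$ is constant.

\emph{Step 1: an identity on the line $\re s=1/2$.}
For $1/2\leq\re s\leq1$, the integral \eqref{eq:w} satisfies $|w(\hb,s)|\leq\|f\|$. It is continuous in $s$ on this strip and holomorphic inside.

Let $\hb\in\mathcal{H}$ satisfy A3 with the plus sign. Then $s\mapsto w(-\hb,1-s)$ is likewise continuous on $1/2\leq\re s\leq(1+\delta)/2$ and holomorphic inside. By \eqref{eq:ip1}, the two functions agree at all rational $s>1/2$ close to $1/2$. The identity theorem and continuity give
\begin{equation}\label{eq:line}
w(\hb,s)=w(-\hb,1-s),\qquad\re s=1/2 .
\end{equation}
If A3 holds with the minus sign, the same argument applies to $-\hb$, because $\phi_{-\hb,s}=-\phi_{\hb,1-s}$. It yields the same identity. On this line, each side of \eqref{eq:line} is a correlation of two $L^2$ functions, hence continuous in $\hb$. So \eqref{eq:line} holds for all $\hb\in\Rbb^K$.

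\emph{Step 2: $F/Z$ extends meromorphically to $\Cbb^{K+1}$.}
Define $W(\hb,s)$ as $w(\hb,s)$ for $\re s\geq1/2$, and as $w(-\hb,1-s)$ for $\re s\leq1/2$. By \eqref{eq:line} and Morera's theorem, $W(\hb,\cdot)$ is bounded and holomorphic on $0<\re s<1$. On the lines $\re s=1/4$ and $\re s=3/4$, A2 gives, for every $\lambda$,
\begin{equation*}
|W(\hb,s)|\leq\|f\|\Bigl(\int\!\sqrt{p(\thetab)p(\thetab-\hb)}\dd\thetab\Bigr)^{1/2}\!\leq C_\lambda e^{-\lambda|\hb|}.
\end{equation*}
By the three-lines theorem, this bound also holds between the two lines. Hence
\begin{equation*}
\widehat W(\zb,s)=\int e^{\zb\cdot\hb}\,W(\hb,s)\dd\hb
\end{equation*}
is holomorphic on $\mathcal{B}$. By Fubini's theorem, $\widehat W=FZ^*$ where $\re s>1/2$, and $\widehat W=F^*Z$ where $\re s<1/2$. The formulas
\begin{equation}\label{eq:G}
G=\begin{cases}F/Z&\text{for }\re s>1/2,\\ \widehat W/(ZZ^*)&\text{on }\mathcal{B},\\ F^*/Z^*&\text{for }\re s<1/2\end{cases}
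\end{equation}
therefore define one meromorphic function on $\Cbb^{K+1}$, and $G^*=G$.

\emph{Step 3: $G$ is entire.}
Let $\mathcal{V}$ be its polar set. By \eqref{eq:G}, $\mathcal{V}$ contains no hyperplane $\{s=\text{const}\}$.

Suppose that a component $\mathcal{V}'$ of $\mathcal{V}\cap\mathcal{B}$ meets $\{\re s=1/2\}$. The function $s$ is not constant on $\mathcal{V}'$, so by F2 the component has nonempty open parts in $\{\re s>1/2\}$ and in $\{\re s<1/2\}$. By \eqref{eq:G}, $Z$ vanishes on the first part and $Z^*$ on the second. By F2, both vanish on all of $\mathcal{V}'$, contrary to the hypothesis. Hence $\mathcal{V}$ does not meet $\{\re s=1/2\}$.

It follows that $\mathcal{V}_+=\mathcal{V}\cap\{\re s>1/2\}$ is closed in $\Cbb^{K+1}$. Suppose that it contains a point $(\zb_1,s_1)$. It is then a hypersurface, hence the zero set of an entire function $H$ by F3. Choose $\zb_0$ with $H(\zb_0,s_1)\neq0$, and apply F4 to
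\begin{equation*}
(\lambda,s)\mapsto H\bigl(\zb_0+\lambda(\zb_1-\zb_0),s\bigr).
\end{equation*}
We have $\varrho=\infty$ on the open half-plane $\re s<1/2$. So $-\ln\varrho$ is identically $-\infty$, which contradicts $\varrho(s_1)\leq1$. Thus $\mathcal{V}_+$ is empty, and so is $\mathcal{V}$, because $G^*=G$.

\emph{Step 4: $G$ is a polynomial.}
We apply Lemma~\ref{lem:division} to $(\zb,s)\mapsto G(\zb,1/2+s)$. This function is even, so it suffices to consider directions $(\ab,a_0)$ with $a_0>0$. On $\mathcal{S}$, let $Y(\thetab)=\ab\cdot\thetab+a_0\ln p(\thetab)$, and let $Y^\star=\sup Y$. By A2, $Y-Y^\star\leq\min(0,C-|\thetab|)$. Put
\begin{equation*}
B(\zeta)=\int_{\mathcal{S}}\sqrt p\;e^{\zeta(Y-Y^\star)}\dd\thetab\Big/\int\sqrt p\dd\thetab .
\end{equation*}
For $\sigma=\re\zeta>0$, we have $|B|\leq1$. Moreover, the identity $GZ=F$ and the Cauchy-Schwarz inequality give
\begin{align*}
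\bigl|G(\zeta\ab,\tfrac12+\zeta a_0)B(\zeta)\bigr|&\leq C\|f\|\Bigl(\int_{\mathcal{S}}e^{2\sigma(Y-Y^\star)}\dd\thetab\Bigr)^{1/2}\\
&\leq C(1+\sigma^{-K}).
\end{align*}
By A1 and A2, $p(\thetab)e^{\ab\cdot\thetab/a_0}$ extends continuously to $\overline\D$ and has a positive maximum at some point $\thetab^\star$. Let $\alpha$ be a H\"older exponent near that point. On the part of $\D$ within distance $\rho^{-1/\alpha}$ of $\thetab^\star$, for large $\rho$, the density $p$ is bounded below and $Y\geq Y^\star-C/\rho$. By thickness, $B(\rho)\geq\rho^{-d}$ for some $d$ and all large $\rho$. So $G$ is a polynomial. Its coefficients are real, since $F/Z$ is real at real points.

\emph{Step 5: $G$ is constant.}
Suppose that $G$ has degree $n\geq1$. Choose $\eb\in\Rbb^{K+1}$ of length $1/4$ at which the homogeneous part of degree $n$ does not vanish. Then
\begin{equation*}
\ell(\zb,s)=\partial_{\eb}^{\,n-1}G(\zb,s)=\vb\cdot\zb+\kappa s+\text{const}
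\end{equation*}
with $(\vb,\kappa)$ real and nonzero.

We use a classical estimate from the theory of division by polynomials (cf.\ \cite{Hor83}). Let $\mathsf{M}$ denote the geometric mean of the modulus on the unit circle. A polynomial $q$ of degree at most $n$ satisfies $|q^{(n-1)}(0)|\leq n!\,\mathsf{M}(q)$, by Jensen's and Vieta's formulas. A function $k$ holomorphic near the closed unit disc satisfies $|k(0)|\leq\mathsf{M}(k)$. Finally, $\mathsf{M}(q)\mathsf{M}(k)=\mathsf{M}(qk)$ is at most the quadratic mean of $qk$.

Apply this with $q(\lambda)=G(\xib+\lambda\eb)$ and $k(\lambda)=Z(\xib+\lambda\eb)$, where $\xib=(i\omegab,s)$, $\omegab\in\Rbb^K$ and $1\leq\re s\leq2$. We obtain
\begin{equation*}
|\ell(\xib)Z(\xib)|^2\leq\frac{n!^2}{2\pi}\int_0^{2\pi}|F(\xib+e^{i\tau}\eb)|^2\dd\tau .
\end{equation*}
Integrate over $\omegab$. By Plancherel's theorem and A2, the right side has an integral at most $C\|f\|^2$, uniformly in $s$. The $L^2$ norm of $\omegab\mapsto Z(i\omegab,s)$ is uniformly bounded as well, so the constant term of $\ell$ can be dropped. Returning to the variable $\thetab$,
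\begin{equation}\label{eq:sobolev}
\|\kappa s\,p^s-\partial_{\vb}(p^s)\|_2\leq C,\qquad1\leq\re s\leq2,
\end{equation}
where $\partial_{\vb}$ is the distributional derivative on $\Rbb^K$.

Taking $s=1$ shows that $\partial_{\vb}p\in L^2$. For $s=2+it$, the map $y\mapsto y^s$ is $C^1$ on the bounded range of $p$, so the chain rule applies. Then \eqref{eq:sobolev} becomes
\begin{equation*}
|2+it|\;\|p\,(\kappa p-\partial_{\vb}p)\|_2\leq C .
\end{equation*}
Letting $t\to\infty$ gives $\partial_{\vb}(p^2)=2\kappa p^2$, that is, $(2\kappa+i\vb\cdot\omegab)Z(i\omegab,2)=0$ for all $\omegab$. Since $Z(i\omegab,2)\neq0$ near $\omegab=\bm{0}$, this forces $\kappa=0$ and $\vb=\bm{0}$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Fix $\xb$ such that $p$ is admissible. Under the tilted prior, the posterior is $p_{\cb}\propto p\,e^{\cb\cdot\thetab}$. It satisfies A1 and A2. It also satisfies A3 with $\delta/2$ in place of $\delta$, by the Cauchy-Schwarz inequality and A2.

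Up to a nonvanishing factor, its transform is $Z(\zb+s\cb,s)$. In the coordinates $(\yb,s)$, with $\yb=\zb+s\cb$, the two functions compared in Proposition~\ref{prp:criterion} become
\begin{equation*}
Z(\yb,s)\qquad\text{and}\qquad Z(\cb-\yb,1-s).
\end{equation*}
Choose a countable dense subset $\{(\yb_j,s_j)\}$ of the zero set of $Z$ in $\mathcal{B}$. For each $j$, the function $\cb\mapsto Z(\cb-\yb_j,1-s_j)$ is entire and not identically zero. Thus, for almost every real $\cb$, none of these functions vanishes at $\cb$. By F1 there is then no common component, and the design is complete for $p_{\cb}$.

It remains to exchange the quantifiers. Completeness means that, for each box with rational vertices, the distance from its indicator to the span of the constants and the first $M$ generating functions tends to zero. These distances are given by Gram matrices, so they are measurable in $(\xb,\cb)$. By Fubini's theorem, for almost every $\cb$ the design is complete for a.e.\ $\xb$. Tilting the prior does not change the null sets of the law of $\xb$, so Lemma~\ref{lem:complete} applies.
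\end{IEEEproof}

\subsection{Gaussian priors}

Tilting a Gaussian prior changes only its mean.

\begin{corollary}\label{cor:gauss}
Let the prior be $\mathcal{N}(\mub,\bm{C})$ with $\bm{C}\succ\bm{0}$, and fix a WW design. Assume that, for a.e.\ $\xb$, the likelihood is locally H\"older continuous in $\thetab$, bounded above, and bounded below by $\exp[-C_{\xb}(1+|\thetab|^2)]$ for some constant $C_{\xb}$. Then the design is exact for almost every $\mub$.

It is exact for \emph{every} $\mub$ if, in addition, there are measure-preserving bijections $T_{\ub}$ of the observation space such that $p(\xb|\thetab+\ub)=p(T_{\ub}\xb|\thetab)$ for all $\ub\in\Rbb^K$.
\end{corollary}

\begin{IEEEproof}
The posterior satisfies A1 and A2 with $\D=\Rbb^K$. The ratio $p(\thetab+\hb)/p(\thetab)$ is at most $\exp[C(1+|\thetab|^2)]$, so A3 holds for small $\delta$. The tilt $\cb$ shifts the mean by $\bm{C}\cb$, and Theorem~\ref{thm:general} gives the first claim.

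Its proof provides a mean $\mub_0$ for which the design is complete for a.e.\ $\xb$. The posterior at $\xb$ under the mean $\mub_0+\ub$ is a translate of the posterior at $T_{\ub}\xb$ under the mean $\mub_0$. Completeness is invariant under translation, which gives the second claim.
\end{IEEEproof}

The second claim applies to $x_k=Ae^{i\vb_k\cdot\thetab}+\varepsilon_k$ in circular white Gaussian noise, for arbitrary real vectors $\vb_k$. This is the usual model for the joint estimation of phase, frequency and direction cosines.

\section{Limits of the classical bounds}\label{sec:classical}

We now show that conditioning on the observation is essential. For the estimation of a scalar $\theta$, let $\mathrm{BLB}_\infty$ be the supremum of the classical bound over all finite sets of test points and all exponents in $[0,1]$. Equivalently,
\begin{equation}\label{eq:blbinf}
\mathrm{BLB}_\infty=\E_{\xb,\theta}\bigl[(\varPi\theta)^2\bigr],
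\end{equation}
where $\varPi$ projects onto the closed span of all the $\phi_{h,s}$ in the $L^2$ space of the joint law.

We consider two models. Corollary~\ref{cor:expfam} applies to both, so in each of them the tighter BZ bound converges to the MMSE.

\emph{Frequency estimation.} The parameter is uniform on $]0,2\pi[$, and $x_k=Ae^{ik\theta}+\varepsilon_k$ for $k=1,\ldots,N$, in circular white Gaussian noise.

\emph{Orthogonal signals.} The parameter is uniform on $]0,1[$. Write $n\theta=J+u$, with $J\in\{0,\ldots,n-1\}$ and $u\in[0,1[$. The observation consists of
\begin{equation*}
x_j=A\,\one_{\{j=J\}}+\varepsilon_j\quad(0\leq j<n),\qquad x_n=u+\varepsilon_n,
\end{equation*}
with independent standard Gaussian noises. Let $Q$ denote the standard Gaussian tail function.

\begin{theorem}\label{thm:classical}
a) In frequency estimation, $\mathrm{BLB}_\infty<\mathrm{MMSE}$ for every $N\geq2$ and every $A>0$.

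b) With orthogonal signals,
\begin{equation}\label{eq:cap}
\mathrm{BLB}_\infty\leq\frac{Q(A/2)}{3}+\frac{1}{12n^2}.
\end{equation}
If $A^2=2\gamma\ln n$ with $0<\gamma<1$ fixed, then $\mathrm{BLB}_\infty\leq n^{-\gamma/4}/4$, whereas $\mathrm{MMSE}\to1/12$ as $n\to\infty$.
\end{theorem}

In the regime of b), the MMSE tends to the prior variance, while every classical BZ or WW bound tends to zero.

\begin{IEEEproof}
a) Identify $\Cbb^N$ with $\Rbb^{2N}$ and fix $\theta$. As a function of $\xb$, each $\phi_{h,s}$ is a linear combination of exponentials $e^{\lambda\db\cdot\xb}$, where $d_k=e^{ik\theta'}-e^{ik\theta}$ for some $\theta'$. Since $d_2-e^{i\theta}d_1=e^{i\theta'}d_1$, every such $\db$ annihilates the quadratic form
\begin{equation*}
q_\theta(\db)=|d_2|^2-2\cos\theta\,\re(d_1\bar d_2)+2\sin\theta\,\im(d_1\bar d_2).
\end{equation*}
Hence $q_\theta(\nabla_{\xb})\phi_{h,s}=0$.

Let $m(\xb)=\E_{\theta|\xb}[\theta]$, and suppose that $\mathrm{BLB}_\infty=\mathrm{MMSE}$. Since $\varPi m=0$, \eqref{eq:blbinf} shows that $\theta-m(\xb)$ is an $L^2$ limit of linear combinations of generating functions. Along a subsequence, for a.e.\ $\theta$, the convergence holds locally in $L^1(\mathrm{d}\xb)$. Therefore $q_\theta(\nabla_{\xb})m=0$ for a.e.\ $\theta$.

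The functions $1$, $\cos\theta$ and $\sin\theta$ are linearly independent, so the smooth function $m$ is harmonic in $x_2$. It is also bounded, hence independent of $x_2$. However, at $\xb=\bm{0}$ the posterior is uniform, and $\partial m/\partial\im x_2$ is a positive multiple of $\mathrm{Cov}(\theta,\sin2\theta)=-1/2$. This is a contradiction.

b) Let $\bar J=J-(n-1)/2$ and $\chi(\xb,\theta)=\bar J\,\sgn(A/2-x_J)$. We claim that $\varPi\chi=0$. By \eqref{eq:ip2}, the inner product of $\chi$ and $\phi_{h,s}$ under the joint law is
\begin{equation*}
\iint\bigl[\chi(\xb,\theta)-\chi(\xb,\theta')\bigr]p^s(\xb|\theta')\,p^{1-s}(\xb|\theta)\dd\xb\dd\theta,
\end{equation*}
where $\theta'=\theta+h$ and both $\theta$ and $\theta'$ lie in $]0,1[$. Write $n\theta'=J'+u'$ and fix $u$. This determines $u'$ and $J'-J$.

If $J'=J$, the integrand vanishes. Otherwise, the weight is a constant independent of $J$ times a Gaussian density, under which $x_J$ and $x_{J'}$ have unit variance and means $(1-s)A$ and $sA$. These means are symmetric about $A/2$, so the two signs have opposite expectations. The integral over $\xb$ is therefore a multiple of $J+J'-(n-1)$, with a coefficient independent of $J$. The sum over $J$ vanishes by the symmetry $(J,J')\mapsto(n-1-J',n-1-J)$. This proves the claim.

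Consequently $\varPi\theta=\varPi f$, where
\begin{equation*}
f=\theta-\frac12+\frac\chi n=\frac{2\bar J\,\one_{\{x_J<A/2\}}+u-1/2}{n}\quad\text{a.e.}
\end{equation*}
The variables $J$, $x_J$ and $u$ are independent, so
\begin{equation*}
\mathrm{BLB}_\infty\leq\E[f^2]=\frac{4Q(A/2)(n^2-1)+1}{12n^2}.
\end{equation*}
This gives \eqref{eq:cap}. The bound $n^{-\gamma/4}/4$ follows from $Q(A/2)\leq e^{-A^2/8}/2$.

It remains to evaluate the MMSE. The posterior probability of $\{J=j\}$ is proportional to $\varLambda_j=\exp(Ax_j-A^2/2)$. Since $\ln\varLambda_J\sim\mathcal{N}(\gamma\ln n,2\gamma\ln n)$, we have $\varLambda_J/n\to0$ in probability. Given $J$, the other $\varLambda_j$ are i.i.d.\ with mean one. For each $\epsilon>0$, a change of measure gives
\begin{equation*}
\E\bigl[\varLambda_j\one_{\{\varLambda_j>\epsilon n\}}\bigr]=\Pr(\varLambda_J>\epsilon n)\to0,\qquad j\neq J,
\end{equation*}
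and the truncated variables $\varLambda_j\one_{\{\varLambda_j\leq\epsilon n\}}$ have variance at most $\epsilon n$. By the Markov and Chebyshev inequalities, $n^{-1}\sum_ja_j(\varLambda_j-1)\to0$ in probability for any deterministic weights with $|a_j|\leq1$.

Taking $a_j=1$ and $a_j=j/n$ shows that $\E_{\theta|\xb}[\theta]\to1/2$ in probability. Hence $\mathrm{MMSE}=1/12-\E[(\E_{\theta|\xb}[\theta]-1/2)^2]\to1/12$.
\end{IEEEproof}

\section{Study of the variance estimation example}\label{sec:example}

The example of \cite{BFOC19}, taken from \cite{VTB07}, is the estimation of the variance $\theta$ of $N$ i.i.d.\ centered Gaussian samples under a beta prior with parameters $(a,a)$. The posterior is
\begin{equation}\label{eq:example}
p(\theta)\propto\theta^{a-N/2-1}(1-\theta)^{a-1}e^{-|\xb|^2/(2\theta)},\qquad0<\theta<1.
\end{equation}
It is never Gaussian, so the tighter BCRB falls short of the MMSE for every $N$. Theorem~\ref{thm:bounded} does not apply, because $1/p$ is not integrable. The following result needs no tilt of the prior.

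\begin{proposition}
For every $N\geq1$ and $a\geq1$, every WW design is exact for this model.
\end{proposition}

\begin{IEEEproof}
Let $\xb\neq\bm{0}$. The density \eqref{eq:example} is bounded. For $h>0$ and small $\delta$, the function $p^{-\delta}$ is integrable on $]h,1[$, so A3 holds. Let $f\in\mathcal{L}_2(p)$ be orthogonal to the design. Step 1 of the proof of Proposition~\ref{prp:criterion} uses only A3. It shows that, for $0<h<1$ and all real $t$,
\begin{equation*}
\int_0^{1-h}\bigl[f(\theta)-f(\theta+h)\bigr]\sqrt{p(\theta)p(\theta+h)}\;e^{itr_h(\theta)}\dd\theta=0,
\end{equation*}
where $r_h(\theta)=\ln p(\theta+h)-\ln p(\theta)$. By uniqueness of Fourier transforms, the signed measure with density $[f(\theta)-f(\theta+h)]\sqrt{p(\theta)p(\theta+h)}$ has zero image under $r_h$.

Fix $0<\tau<1/4$ and let $h\in[\tau,1-2\tau]$. As $\theta\to0$, we have $r_h\to+\infty$ and $r_h'\to-\infty$, uniformly in $h$. Choose $\epsilon<\tau$ such that all these $r_h$ are strictly decreasing on $]0,\epsilon[$. On $[\epsilon,1-h[$, they are uniformly bounded above. There is thus $\epsilon'\in\,]0,\epsilon[$ such that each value taken by $r_h$ on $]0,\epsilon'[$ is taken at only one point of $]0,1-h[$.

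The signed measure must then vanish on $]0,\epsilon'[$, so $f(\theta+h)=f(\theta)$ for a.e.\ $\theta<\epsilon'$. By Fubini's theorem, there is one $\theta<\epsilon'$ for which this holds for a.e.\ $h\in[\tau,1-2\tau]$. Hence $f$ is a.e.\ constant on $[2\tau,1-2\tau]$. Letting $\tau\to0$ proves completeness, and Lemma~\ref{lem:complete} concludes.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:conclusion}

Once the covariance inequality is applied under the posterior, the standard BZ and WW generating functions determine the MMSE. We have proved this for identifiable exponential family models on bounded parameter sets, for admissible posteriors under almost every tilt of the prior, and for the example of \cite{BFOC19} at every sample size. In these cases, the gap between the tighter bound and the MMSE comes only from using finitely many test points. The gap of the classical bounds can survive every choice of test points and exponents, and it can be as large as the whole prior variance.

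These results concern tightness, and we make no claim about computational cost: the tighter bounds still require integrals over $\thetab$ for each $\xb$. Two questions remain open. The first is the number of test points needed for a given accuracy, as a function of the SNR and of the dimension; Proposition~\ref{prp:rate} gives a rate only for scalar parameters and with a constant that depends on $\xb$. The second is whether the exceptional tilts in Theorem~\ref{thm:general} can be removed for $\gb(\thetab)=\thetab$, and whether A2 can be relaxed to heavier tails.

\begin{thebibliography}{99}

\bibitem{VTB07} H.~L. Van Trees and K.~L. Bell, Eds., \emph{Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking}. Wiley-IEEE Press, 2007.

\bibitem{BZ76} B.~Z. Bobrovsky and M.~Zakai, ``A lower bound on the estimation error for certain diffusion processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

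\bibitem{RM97} I.~Reuven and H.~Messer, ``A Barankin-type lower bound on the estimation error of a hybrid parameter vector,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{WW85} A.~J. Weiss and E.~Weinstein, ``A lower bound on the mean-square error in random parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, pp.~680--682, 1985.

\bibitem{WW88} E.~Weinstein and A.~J. Weiss, ``A general class of lower bounds in parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~338--342, 1988.

\bibitem{TT10} K.~Todros and J.~Tabrikian, ``General classes of performance lower bounds for parameter estimation, Part II: Bayesian bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~5064--5082, 2010.

\bibitem{CRE17} E.~Chaumette, A.~Renaux, and M.~N. El Korso, ``A class of Weiss-Weinstein bounds and its relationship with the Bobrovsky-Mayer-Wolf-Zaka\"i bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1610.07037.

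\bibitem{Mer11} N.~Merhav, ``Threshold effects in parameter estimation as phase transitions in statistical mechanics,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:1005.3620.

\bibitem{WW14} A.~Weinstein and E.~Weinstein, ``Inequalities for the Bayes risk,'' arXiv:1401.5187, 2014.

\bibitem{CF18} E.~Chaumette and C.~Fritsche, ``A general class of Bayesian lower bounds tighter than the Weiss-Weinstein family,'' in \emph{Proc. Int. Conf. Information Fusion}, 2018.

\bibitem{BFOC19} L.~Bacharach, C.~Fritsche, U.~Orguner, and E.~Chaumette, ``Some results on tighter Bayesian lower bounds on the mean-square error,'' arXiv:1907.09509, 2019.

\bibitem{AT24} O.~Aharon and J.~Tabrikian, ``Asymptotically tight Bayesian Cram\'er-Rao bound,'' \emph{IEEE Trans. Signal Process.}, 2024.

\bibitem{RT12} T.~Routtenberg and J.~Tabrikian, ``Classes of lower bounds on outage error probability and MSE in Bayesian parameter estimation,'' arXiv:1005.0498, 2010.

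\bibitem{BSEV97} K.~L. Bell, Y.~Steinberg, Y.~Ephraim, and H.~L. Van Trees, ``Extended Ziv-Zakai lower bound for vector parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{JDC24} M.~Jeong, A.~Dytso, and M.~Cardone, ``A comprehensive study on Ziv-Zakai lower bounds on the MMSE,'' arXiv:2404.04366, 2024.

\bibitem{AT23} O.~Aharon and J.~Tabrikian, ``A class of Bayesian lower bounds for parameter estimation via arbitrary test-point transformation,'' \emph{IEEE Trans. Signal Process.}, 2023.

\bibitem{You26} E.~H. Young, ``The augmented van Trees inequality,'' arXiv:2603.04686, 2026.

\bibitem{SS26} H.-L. Shi and A.~Smerzi, ``Global bounds beyond local quantum metrology,'' arXiv:2605.28374, 2026.

\bibitem{Bar49} E.~W. Barankin, ``Locally best unbiased estimates,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.

\bibitem{Hor83} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators}, vols.~I and II. Springer, 1983.

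\bibitem{GR65} R.~C. Gunning and H.~Rossi, \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.

\bibitem{Hor90} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd~ed. North-Holland, 1990.

\end{thebibliography}

\end{document}
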